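\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{A Dimension Bound on the Order of Almost Surely Convergent\\ Deep KKL Observers for Measure-Preserving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Kazantzis--Kravaris/Luenberger (KKL) observer passes a scalar output through $m$ identical filters with pole $\beta\in(0,1)$ and reads the state off the result. We bound the order $m$ needed for a measure-preserving homeomorphism of a compact set whose output is continuous and backward distinguishable. Let $D(\beta)$ be the upper box dimension of the set of $\beta$-discounted output histories. For almost every $\beta$ with $D(\beta)<m$, the KKL map is injective on a set of full measure, and one static Borel readout makes the observer converge from almost every initial condition. Neither the dynamics nor the output is perturbed, and no uniform distinguishability time is needed. For Lipschitz systems $D(\beta)$ has explicit finite bounds. Under Lipschitz distinguishability and for sufficiently small $\beta$, it is the dimension of the attractor, and the convergence is exponential. Examples show that neither the strict inequality nor the exceptional poles and states can be dispensed with; one of them refutes a recent injectivity theorem asserted for every $\beta$. Mean-square error bounds for kernel-based synthesis follow, with no regularity assumed of the inverse KKL map.
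\end{abstract}

\section{Introduction}
A learned state observer usually has two parts: a stable filter driven by the measurement, and a readout fitted by regression. If the filter sends different states to the same value, no amount of data can repair the readout. The first question in data-driven observer synthesis is therefore which filters retain the state, and how large they must be.

\paragraph{KKL observers and their order}
In a \emph{Kazantzis--Kravaris/Luenberger (KKL) observer} \cite{KK,AP} the filter is linear, and its state approaches a function $\zeta(x)$ of the plant state $x\in\R^{d_x}$. The known dimension bounds for the injectivity of $\zeta$ come from generic choices of many parameters. In discrete time, backward distinguishability gives injectivity for almost every choice of $d_x+1$ sufficiently fast complex poles \cite{BAS}. In continuous time, generic real filters of order $2d_x+1$ are treated in \cite{BABS}. Takens-type theorems for linear reservoirs \cite{GHO} perturb the output function and need $\zeta$ to be differentiable; a version for a fast chain of identical filters is in \cite{ESN}. Under a uniform Lipschitz form of distinguishability, one can instead take the filter very fast \cite{TB}.

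The \emph{deep KKL observer}, a cascade of $m$ filters with one common pole $\beta$, has only one parameter. It was studied in continuous time in \cite{BABS}, where the order is taken sufficiently large. We know of no earlier bound on its order by a dimension, for a given output function.

\paragraph{Measure-preserving systems}
Tang \cite{Tang} proposed the discrete-time deep KKL observer for measure-preserving systems, together with kernel methods for learning its readout. The basis of that work is its Theorem~1,\footnote{All references to statements in \cite{Tang} are to the version dated August 12, 2026.} which asserts that if all states are distinguished in a uniform backward time $m$, then the map $\zeta$ of order $m$ is injective for every $\beta\in(0,1)$. This ties the order to a time that may be much larger than the dimension, or infinite. The assertion also needs correction, as a one-dimensional example in \S\ref{sec:ex} shows.

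An invariant measure offers a way to address both points, since it allows a null set of states to be ignored. For delay coordinates this idea gives the probabilistic Takens theorem of Bara\'nski, Gutman and \'Spiewak \cite{BGS}, in which any number of delays above the dimension suffices for a prevalent output, under conditions on periodic points. Here the output is fixed. The maps $\zeta(\beta,\cdot)$ form a one-parameter family, an infinite-dimensional analogue of the restricted projections of Gan, Guo and Wang \cite{GGW}. Their theorem concerns the dimension of the image, whereas an observer needs an inverse that tolerates a transient.

\paragraph{Contributions and organization of this work}
We assume that the dynamics is a homeomorphism of a compact set with an invariant probability $\mu$, and that the output is scalar, continuous and backward distinguishable.
\begin{enumerate}
\item For almost every $\beta$, every order $m$ above a box dimension $D(\beta)$ gives an observer that converges from almost every initial condition (Theorem~\ref{thm:main}). At any fixed accuracy, the state can be recovered from a $\delta$-perturbation of $\zeta(x)$ outside a set of measure $O(\delta^c)$.
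\item We bound $D(\beta)$ for Lipschitz and for $\mathcal C^1$ systems, including chaotic systems with slow poles (Proposition~\ref{prop:dim}). For torus rotations the resulting order is the least possible among all KKL observers (\S\ref{sec:ex}).
\item For the same poles and orders, kernel ridge regression learns the readout in mean square from many orbits, from one orbit if $\mu$ is ergodic, and from snapshots if the system is Lipschitz (Theorem~\ref{thm:learn} and Proposition~\ref{prop:data}). The Lipschitz and range conditions on the inverse of $\zeta$ in \cite[Theorems 3--5]{Tang} are not needed.
\end{enumerate}

The vector $\zeta(\beta,x)$ lists the first $m$ Taylor coefficients at $\beta$ of an analytic function that determines $x$. We show that when these coefficients fill only a small volume, they almost determine the next one. The qualitative principle behind this is that a singular measure cannot be swept out by curves in a full set of directions. It is due to Alberti \cite{Alb} and De Philippis and Rindler \cite{DR}, and was extended to Carnot groups in \cite{DMMPR}. We need a version with a power gain, and prove it directly (Proposition~\ref{prop:overlap}). The proof borrows Kakutani's use of the Hellinger affinity \cite{Kak}, the monotonicity approach to Kakeya estimates \cite{BCT}, and the division into flat and convex steps of \cite{ASW}.

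Preliminaries are in \S\ref{sec:pre}, the existence theorem in \S\ref{sec:exist}, and the learning bounds in \S\ref{sec:learn}. Examples and conclusions follow in \S\ref{sec:ex} and \S\ref{sec:concl}.

\paragraph{Notation}
The Euclidean norm is $\|\cdot\|$ and Lebesgue measure is $\mu^\circ$. The letters $c,C$ denote positive constants that may change from line to line. The upper box dimension of a metric space is $\limsup_{\rho\to0}\log N(\rho)/\log(1/\rho)$, where $N(\rho)$ is the least number of sets of diameter at most $\rho$ that cover it.

\section{Preliminaries}\label{sec:pre}
The plant is
\begin{equation}
x_{t+1}=f(x_t),\qquad y_t=h(x_t).
\end{equation}
Throughout, $\X\subset\R^{d_x}$ is compact with upper box dimension $d$, the map $f:\X\to\X$ is a homeomorphism, $h:\X\to\R$ is continuous, and $\mu$ is an $f$-invariant Borel probability. The set $\X$ may be fractal and $\mu$ may be singular. We write $h_\ell=h\circ f^{-(\ell+1)}$ for the past outputs.

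\begin{assumption}[Backward distinguishability]\label{as:bd}
If $x\ne x'$, then $h_\ell(x)\neq h_\ell(x')$ for some $\ell\ge0$.
\end{assumption}

The next, stronger condition is used only to improve rates.

\begin{assumption}[Lipschitz distinguishability]\label{as:lip}
The output $h$ is Lipschitz, and there are $C$, $L\ge1$ and $\ell_0$ such that $\operatorname{Lip}(f^{-\ell})\le CL^\ell$ for all $\ell\geq 0$ and $\|x-x'\|\le C\max_{\ell<\ell_0}|h_\ell(x)-h_\ell(x')|$ on $\X$.
\end{assumption}

\subsection{Deep KKL observer}
\begin{definition}[\cite{BABS,Tang}]
The deep KKL observer of order $m$ and pole $\beta\in(0,1)$, with readout $\zeta^\dagger$, is
\begin{equation}\label{eq:obs}
z_{t+1}=A_\beta z_t+b_\beta y_t,\qquad \hat x_t=\zeta^\dagger(z_t).
\end{equation}
Here $A_\beta\in\R^{m\times m}$ has $\beta$ on the diagonal, $1-\beta$ on the subdiagonal and zeros elsewhere, and $b_\beta=(1-\beta,0,\dots,0)^\top$.
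\end{definition}

The KKL map $\zeta(\beta,x)=\sum_{\ell\ge0}A_\beta^\ell b_\beta h_\ell(x)$ is continuous and solves $\zeta\circ f=A_\beta\zeta+b_\beta h$. Hence
\begin{equation}\label{eq:err}
z_t-\zeta(\beta,x_t)=A_\beta^t\big(z_0-\zeta(\beta,x_0)\big).
\end{equation}
Introduce the generating function of the past, analytic for $|w|<1$, and its jets:
\[
p_x(w)=\sum_{\ell\ge0}h_\ell(x)w^\ell,\qquad J_k(\beta,x)=\big(p_x(\beta),p_x'(\beta),\dots,p_x^{(k-1)}(\beta)\big).
\]
Counting from $0$, the $k$-th entry of $A_\beta^\ell b_\beta$ is $\binom{\ell}{k}\beta^{\ell-k}(1-\beta)^{k+1}$. This gives the derivative structure used in \cite{BABS,Tang}:
\begin{equation}\label{eq:jet}
\zeta_k(\beta,x)=\frac{(1-\beta)^{k+1}}{k!}\,p_x^{(k)}(\beta),\qquad 0\le k<m.
\end{equation}

\subsection{The dimension seen by the filter}
\begin{definition}
$D(\beta)$ is the upper box dimension of $\X$ for the pseudometric
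\[d_\beta(x,x')=\sup_{\ell\ge0}\beta^\ell|h_\ell(x)-h_\ell(x')|.\]
\end{definition}

The function $D$ is nondecreasing. It may exceed $d$, in line with the observation that slow filters raise the dimension of chaotic signals \cite{Badii}. Part (ii) below uses the covering method of Douady and Oesterl\'e \cite{DO}.

\begin{proposition}\label{prop:dim}
Let $h$ be Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item If $\operatorname{Lip}(f^{-\ell})\le CL^\ell$ with $L\ge1$, then $D(\beta)\le d\max\{1,\log L/\log(1/\beta)\}$. Under Assumption~\ref{as:lip}, $D(\beta)=d$ whenever $\beta L\le1$.
\item If $f$ is $\mathcal C^1$ on a neighborhood of $\X$, then, with $\Lambda_0=0$,
\[
D(\beta)\le\max_{0\le j\le d_x}\Big(j+\frac{\Lambda_j}{\log(1/\beta)}\Big),\qquad
\Lambda_j=\lim_{N\to\infty}\frac1N\log\max_{\X}\|\wedge^j\mathrm Df^N\|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) As $h$ is bounded, $|h_\ell(x)-h_\ell(x')|\le C(L^\ell\|x-x'\|)^\vartheta$ for every $\vartheta\in(0,1]$. If $\beta L^\vartheta\le1$, then $d_\beta\le C\|x-x'\|^\vartheta$, so $D(\beta)\le d/\vartheta$. Assumption~\ref{as:lip} gives in addition $\|x-x'\|\le Cd_\beta$.

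(ii) Fix $N$. There is $r_0>0$ such that, for every $\mathbb U\subset\X$ of diameter at most $r\le r_0$, the set $f^N(\mathbb U)$ lies within $\beta^Nr$ of an ellipsoid with semi-axes $\sigma_ir$. Here the $\sigma_i$ are the singular values of $\mathrm Df^N$ at a point of $\mathbb U$. So $f^N(\mathbb U)$ splits into at most
\[
C\prod_i\max\{1,\sigma_i\beta^{-N}\}\le P_N:=C\max_j\beta^{-jN}\max_\X\|\wedge^j\mathrm Df^N\|
\]
sets of diameter at most $\beta^Nr$, where $C$ depends only on $d_x$.

Start from a finite cover of $\X$ by sets of diameter at most $r_0$ and repeat this $n$ times. We obtain a cover of $\X=f^{nN}(\X)$ by $O(P_N^n)$ sets whose images under $f^{-iN}$ have diameter at most $r_0\beta^{(n-i)N}$ for $0\le i\le n$. Since $f$ and $h$ are Lipschitz on $\X$ and $h$ is bounded, these sets have $d_\beta$-diameter $O(\beta^{nN})$. Thus $D(\beta)\le\log P_N/(N\log(1/\beta))$. Let $N\to\infty$.
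\end{proof}

In particular, under (ii), $D(\beta)<d_x+1$ for all $\beta\in(0,1)$ if $\mathrm Df^N$ grows subexponentially on $\X$.

\subsection{The group of jets}
Fix $k\ge1$ and write points of $\R^{1+k}$ as $q=(s,u_0,\dots,u_{k-1})$. Put $Su=(u_1,\dots,u_{k-1},0)$. The product
\begin{equation}\label{eq:group}
(s,u)(s',u')=(s+s',\,e^{s'S}u+u')
\end{equation}
makes $\R^{1+k}$ a group, and $\mu^\circ$ is invariant under its left and right translations. The vector fields
\[
V=\partial_s+\sum_{j=0}^{k-2}u_{j+1}\partial_{u_j},\qquad W=\partial_{u_{k-1}}
\]
are left-invariant, and they generate all directions because $[\partial_{u_j},V]=\partial_{u_{j-1}}$. If $p\in\mathcal C^k$ and $q(s)=(s,p(s),\dots,p^{(k-1)}(s))$, then
\begin{equation}\label{eq:chain}
\tfrac{\mathrm d}{\mathrm ds}\psi(q(s))=\big(V\psi+p^{(k)}(s)W\psi\big)(q(s)).
\end{equation}
The dilations $\Delta_r(s,u)=(rs,r^ku_0,\dots,ru_{k-1})$ are automorphisms with Jacobian $r^Q$, where $Q=1+k(k+1)/2$. We write $\psi_r=r^{-Q}\psi\circ\Delta_{1/r}$, so that $(V\psi)_r=rV(\psi_r)$ and $(W\psi)_r=rW(\psi_r)$.

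Let $|q|$ be the Carnot--Carath\'eodory distance from $0$ to $q$ for the frame $(V,W)$. We use only its basic properties \cite[Ch.~5]{BLU}. It is continuous and proper, and
\[
|qv|\le|q|+|v|,\qquad |q^{-1}|=|q|,\qquad|\Delta_rq|=r|q|.
\]
On bounded sets, $c\|v\|\le|v|\le C\|v\|^{1/k}$. Every $\psi\in\mathcal C_c^\infty$ satisfies $|\psi(qv)-\psi(q)|\le C|v|$. Open balls of the metric $|q^{-1}q'|$ are denoted by $\B(q,r)$, and $\B_r=\B(0,r)$.

Let $\varphi$ be the probability density proportional to $e^{-|q|}$. By homogeneity, $\int e^{a|v|}\varphi(v)\dd v=(1-a)^{-Q}$ for $a<1$, and $\int|v|\varphi(v)\dd v=Q$. Convolution is $(\nu*\varphi)(q)=\int\varphi(v^{-1}q)\dd\nu(v)$. The triangle inequality gives, for every nonzero finite positive measure $\nu$,
\begin{equation}\label{eq:harnack}
\big|\log(\nu*\varphi_r)(qv)-\log(\nu*\varphi_r)(q)\big|\le|v|/r.
\end{equation}
It also gives $\nu*\varphi_r\le\varphi_r\int e^{|v|/r}\dd\nu(v)$. Therefore, for $M\ge2$ and $j\ge1$,
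\begin{equation}\label{eq:product}
\varphi_{M^{-j}}*\dots*\varphi_{M^{-1}}\le C_0\,\varphi_{1/M},\qquad C_0=\prod_{i\ge1}(1-2^{-i})^{-Q}.
\end{equation}

\section{Existence of the Deep KKL Observer}\label{sec:exist}
We first show that two families of curves with different $k$-th derivatives cannot share much mass on a small set of jets. We then use this to pass from $J_k$ to $J_{k+1}$, and finally construct the readout.

\subsection{Overlap of two transversal families}
In view of \eqref{eq:chain}, the following condition describes measures swept out by curves with $p^{(k)}$ close to $+1$ and to $-1$.

\begin{definition}
Let $0<\lambda\le1$. Finite positive measures $\nu_+,\nu_-$ on $\R^{1+k}$ form a \emph{$\lambda$-pair} if
\begin{equation}\label{eq:pair}
\Big|\int(V\psi\pm W\psi)\dd\nu_\pm\Big|\le\int\big(\lambda|W\psi|+|\psi|\big)\dd\nu_\pm\qquad\text{for all }\psi\in\mathcal C_c^\infty.
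\end{equation}
\end{definition}

This property is preserved by left translations, by pushing forward under $\Delta_R$ with $R\ge1$, and by multiplying each measure by its own positive constant. The next lemma says that where the two measures nearly agree, their density can grow only slowly as the scale decreases.

\begin{lemma}\label{lem:flat}
There is $C_1\ge1$, depending only on $k$, with the following property. Let $\nu_\pm$ be a $\lambda$-pair, $M\ge2$ a power of two, and $\Phi\le C_0\varphi_{1/M}$ a probability density. If $\varrho^\pm=\nu_\pm*\Phi$ satisfy
\[
\int\varrho^\pm\varphi=1,\qquad\int|\varrho^+-\varrho^-|\,\varphi\le M^{-Q-1},
\]
then $\varrho^\pm(0)\le C_1M^{C_1\lambda}$.
\end{lemma}

\begin{proof}
Constants depend only on $k$ and on test functions that are fixed in terms of $k$. Let $\nu=\nu_++\nu_-$. Since $\varphi(qv)\ge e^{-|v|}\varphi(q)$ and $\int|v|\Phi\le C_0Q$, Jensen's inequality gives
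\[
2=\iint\varphi(qv)\Phi(v)\dd v\dd\nu(q)\ge e^{-C_0Q}\int\varphi\dd\nu.
\]
Fix $\chi\in\mathcal C_c^\infty$ with $1_{\B_{1/2}}\le\chi\le1_{\B_1}$. Below, $r$ and $r'$ range over $1,\frac12,\frac14,\dots$. Set
\[
a(r)=1+\max_{r\le r'\le1}\int\chi_{r'}\dd\nu .
\]
Then $a(1)\le C$, and
\begin{equation}\label{eq:tail}
\int\varphi_r\dd\nu\le Ca(r).
\end{equation}
Indeed, $\B_{r/2}$ contributes at most $Ca(r)$. For $r<r'\le1$, the shell $\B_{r'/2}\setminus\B_{r'/4}$ contributes at most $C(r'/r)^Qe^{-r'/(4r)}a(r)$, which is summable in $r'$. Outside $\B_{1/2}$ we have $\varphi_r\le C\varphi$.

Next we claim that, for fixed $\psi\in\mathcal C_c^\infty$ and $2/M\le r\le1$,
\begin{equation}\label{eq:swap}
\Big|\int\psi_r\dd(\nu_+-\nu_-)\Big|\le\frac{Ca(r)}{Mr}.
\end{equation}
The difference $\psi(qv)-\psi(q)$ vanishes unless $|q|\le C+|v|$, so its modulus is at most $C|v|e^{|v|}\varphi(q)$. By \eqref{eq:tail} and $Mr\ge2$,
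\[
\Big|\int\psi_r\varrho^\pm-\int\psi_r\dd\nu_\pm\Big|\le C\int\varphi_r\dd\nu\int\frac{|v|}{r}e^{|v|/r}\varphi_{1/M}(v)\dd v\le\frac{Ca(r)}{Mr}.
\]
Also $|\psi_r|\le Cr^{-Q}\varphi$, so $|\int\psi_r(\varrho^+-\varrho^-)|\le C/M$. This proves \eqref{eq:swap}.

The function $\chi_{1/2}-\chi$ has integral zero, so it is a sum of Euclidean partial derivatives of test functions. Each such derivative lies in $V\mathcal C_c^\infty+W\mathcal C_c^\infty$. This follows from $\partial_{u_{k-1}}=W$ by downward induction, using
\[
\partial_{u_{j-1}}\psi=\partial_{u_j}(V\psi)-V(\partial_{u_j}\psi),\qquad
\partial_s\psi=V\psi-\sum_{j\le k-2}\partial_{u_j}(u_{j+1}\psi).
\]
Hence there are fixed test functions $\psi^\pm$ such that
\[
\chi_{r/2}-\chi_r=\big((V+W)\psi^+\big)_r+\big((V-W)\psi^-\big)_r .
\]
Integrate the first term against $\nu=2\nu_+-(\nu_+-\nu_-)$ and the second against $\nu=2\nu_-+(\nu_+-\nu_-)$. By \eqref{eq:pair}, \eqref{eq:tail} and \eqref{eq:swap},
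\[
a(r/2)\le\Big(1+C\big(\lambda+r+\tfrac1{Mr}\big)\Big)a(r),\qquad 2/M\le r\le1.
\]
The sum of $r+1/(Mr)$ over these $\log_2M$ scales is at most $3$. Thus $a(1/M)\le CM^{C\lambda}$. Finally, $\varrho^\pm(0)\le C_0\int\varphi_{1/M}\dd\nu\le Ca(1/M)$.
\end{proof}

Where the two measures do not nearly agree, their geometric mean loses mass at the finer scale. For an exponent slightly above one, this loss pays for any growth in density.

\begin{proposition}\label{prop:overlap}
For every $k\ge1$ and $\gamma\in(0,1]$ there are $\lambda,\eps\in(0,1)$ and $C$ such that every $\lambda$-pair with masses at most $1$ satisfies
\[
\int\Big(\rho^{-Q}\sqrt{\nu_+(\B(q,\rho))\,\nu_-(\B(q,\rho))}\Big)^{1+\eps}\dd q\le C\rho^{-\gamma\eps},\qquad0<\rho\le1.
\]
\end{proposition}

\begin{proof}
We may assume that both measures are nonzero. Take $\lambda=\gamma/(4C_1)$ and a power of two $M$ with $Q+\log C_1\le\frac\gamma4\log M$. Put $\tau=M^{-2Q-2}/8$. Choose $N\geq0$ with $M^{-N-1}<\rho\le M^{-N}$, and define
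\[
\varrho_N^\pm=\nu_\pm*\varphi_{M^{-N}},\qquad\varrho_n^\pm=\varrho_{n+1}^\pm*\varphi_{M^{-n}}\quad(0\le n<N).
\]
Let $H_n=(\varrho_n^+\varrho_n^-)^{1/2}$ and $\bar H_n=H_{n+1}*\varphi_{M^{-n}}$. These functions are positive, bounded and integrable, and $\bar H_n\le H_n$ by the Cauchy--Schwarz inequality.

Fix $n<N$. By \eqref{eq:harnack}, $\varrho^\pm_{n+1}\ge e^{-1}\varrho^\pm_{n+1}(q)$ on $\B(q,M^{-n-1})$. So there is $R=R(k,M)\ge1$ with
\begin{equation}\label{eq:always}
H_{n+1}\le RH_n\quad\text{everywhere}.
\end{equation}
Outside the set $\mathbb F=\{\bar H_n<(1-\tau)H_n\}$ we have the better bound
\begin{equation}\label{eq:better}
H_{n+1}\le C_1M^{C_1\lambda}H_n.
\end{equation}
To see this at $q\notin\mathbb F$, translate $q$ to $0$, dilate by $M^n$, and normalize each measure so that $\varrho_n^\pm(0)=1$. The ratios in question are unchanged. The functions $\varrho^\pm=\varrho^\pm_{n+1}$ now satisfy $\int\varrho^\pm\varphi=1$ and $\int(\sqrt{\varrho^+}-\sqrt{\varrho^-})^2\varphi\le2\tau$. By Cauchy--Schwarz, $\int|\varrho^+-\varrho^-|\varphi\le\sqrt{8\tau}=M^{-Q-1}$. In view of \eqref{eq:product}, Lemma~\ref{lem:flat} gives \eqref{eq:better}.

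Choose $\eps\in(0,1)$ with $\eps R^3\le\tau$ and $\eps\gamma\log M\le1$, and let $I_n=\int H_n^{1+\eps}$. For $a,b>0$, the inequality $1-\xi\le-\log\xi$ at $\xi=(b/a)^\eps$ gives
\[
a^{1+\eps}\le ab^\eps+\eps a^{1+\eps}\log(a/b).
\]
Take $a=H_{n+1}(q)$ and $b=H_n(qv)$. By \eqref{eq:harnack}, $\log(a/b)\le\log^+(H_{n+1}/H_n)(q)+M^n|v|$. Integration against $\varphi_{M^{-n}}(v)\dd v\dd q$ yields
\[
I_{n+1}\le\int\bar H_nH_n^\eps+\eps\int H_{n+1}^{1+\eps}\log^+\frac{H_{n+1}}{H_n}+\eps QI_{n+1}.
\]
The first term is at most $I_n-\tau\int_{\mathbb F}H_n^{1+\eps}$. By \eqref{eq:always}, the part of the second term over $\mathbb F$ is at most $\eps R^3\int_{\mathbb F}H_n^{1+\eps}$, so it is absorbed. Using \eqref{eq:better} on the complement, we obtain
\[
I_{n+1}\le I_n+\eps(Q+\log C_1+C_1\lambda\log M)I_{n+1}\le I_n+\tfrac12\eps\gamma(\log M)\,I_{n+1}.
\]
Since $(1-\xi)^{-1}\le e^{2\xi}$ on $[0,\frac12]$, we get $I_{n+1}\le M^{\gamma\eps}I_n$. Also $I_0\le C$, because $\varrho_0^\pm\le\max\varphi$ and $\int\varrho_0^\pm\le1$. Thus $I_N\le C\rho^{-\gamma\eps}$. It remains to note that $\rho^{-Q}\nu_\pm(\B(q,\rho))\le CM^Q\varrho_N^\pm(q)$.
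\end{proof}

\subsection{Gaining one derivative}
Fix $0<\beta_0<\beta_1<1$ and $\eta\in(0,1]$ with $D(\beta_1)<m-\eta$, and let $\I=[0,\beta_0]$. For each $k$, the jet $J_k$ is bounded on $\I\times\X$, Lipschitz in $\beta$, and Lipschitz in $x$ for $d_{\beta_1}$. Consequently, for $0<\rho\le1$,
\begin{equation}\label{eq:cover}
\{(\beta,J_k(\beta,x)):\beta\in\I,\ x\in\X\}\ \text{ is covered by $C\rho^{\eta-m-1}$ Euclidean balls of radius $\rho$.}
\end{equation}

\begin{proposition}\label{prop:step}
For every $k\ge m$ there are $c,C>0$ with the following property. For each $\delta>0$ there is a Borel set $\mathbb N_\delta\subset\I\times\X$ with $(\mu^\circ\otimes\mu)(\mathbb N_\delta)\le C\delta^c$ such that, whenever $(\beta,x),(\beta,x')\in(\I\times\X)\setminus\mathbb N_\delta$,
\[
\|J_k(\beta,x)-J_k(\beta,x')\|\le\delta\quad\Longrightarrow\quad|p_x^{(k)}(\beta)-p_{x'}^{(k)}(\beta)|\le C\delta^c.
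\]
\end{proposition}

\begin{proof}
It suffices to treat small $\delta$. Take $\lambda,\eps$ from Proposition~\ref{prop:overlap} with $\gamma=\eta/2$, and put
\[
\rho=\delta^{1/(3k)},\qquad\theta=\rho^{\eta\eps/(8(k+4))}\ge\delta^{1/2}.
\]
The functions $p_x^{(k)}$ and $p_x^{(k+1)}$ are uniformly bounded on $\I$. So we can cover $\I$ by at most $C/\theta$ closed subintervals $\mathbb T$, and for each of them partition $\X$ into at most $C/\theta$ Borel classes $\mathbb P$, such that $p_x^{(k)}(\beta)$ stays within $\theta$ of a constant on each $\mathbb T\times\mathbb P$. If the constants of the classes of $x$ and $x'$ differ by less than $2\theta/\lambda$, the conclusion holds with the bound $2\theta+2\theta/\lambda$.

Now fix $\mathbb T$ and two classes $\mathbb P_\pm$ whose constants $a_\pm$ satisfy $\sigma:=(a_+-a_-)/2\ge\theta/\lambda$. We will discard a small set so that no pair from these classes has $\delta$-close jets. For $s\in\mathbb T$ let
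\[
\tilde p_x(s)=\frac1\sigma\Big(p_x(s)-\frac{a_++a_-}{2}\,\frac{s^k}{k!}\Big).
\]
Extend $\tilde p_x$ to a $\mathcal C^k$ function on $\R$ whose $k$-th derivative is constant on each side of $\mathbb T$. Then $|\tilde p_x^{(k)}\mp1|\le\lambda$ for $x\in\mathbb P_\pm$. Let
\[
\tilde q(s,x)=\big(s,\tilde p_x(s),\dots,\tilde p_x^{(k-1)}(s)\big),
\]
and let $\nu_\pm$ be the image of $\frac12e^{-|s|}\dd s\otimes\mu|_{\mathbb P_\pm}$ under $\tilde q$. Multiplying \eqref{eq:chain} by $e^{-|s|}$ and integrating by parts shows that $\nu_\pm$ is a $\lambda$-pair.

Let $\mathbb E$ be the union of the balls $\B(q,\rho)$ over $q\in\tilde q(\mathbb T\times\X)$. Since $\sigma\ge\theta$, these centers have norm at most $C/\theta$, and by \eqref{eq:cover} they are covered by $C\rho^{\eta-m-1}$ Euclidean balls of radius $C\rho/\theta$. By \eqref{eq:group}, each such $\B(q,\rho)$ has Euclidean diameter at most $C\rho/\theta$. As $k\ge m$,
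\[
\mu^\circ(\mathbb E)\le C\rho^{\eta-m-1}(\rho/\theta)^{k+1}\le C\theta^{-k-1}\rho^\eta.
\]

Choose a maximal set $\{q_i\}\subset\tilde q(\mathbb T\times\X)$ with mutual group distances at least $\rho$. For each $i$, select the sign for which $\nu_\pm(\B(q_i,2\rho))$ is smaller, and discard the points of $\mathbb T\times\mathbb P_\pm$ that $\tilde q$ maps into this ball. The balls $\B(q_i,\rho/2)$ are disjoint subsets of $\mathbb E$. By H\"older's inequality and Proposition~\ref{prop:overlap}, the discarded measure is at most
\begin{align*}
C\sum_i\min_\pm\nu_\pm(\B(q_i,2\rho))&\le C\rho^{-Q}\int_{\mathbb E}\min_\pm\nu_\pm(\B(q,3\rho))\dd q\\
&\le C\big(\mu^\circ(\mathbb E)\rho^{-\eta/2}\big)^{\eps/(1+\eps)}\le C\theta^{-k-1}\rho^{\eta\eps/4}.
\end{align*}

Suppose that $x\in\mathbb P_+$ and $x'\in\mathbb P_-$ have $\delta$-close jets at $\beta\in\mathbb T$. Then $\tilde q(\beta,x)^{-1}\tilde q(\beta,x')=(0,u)$ with $\|u\|\le\delta/\sigma\le\delta^{1/2}$. The group distance of the two points is thus at most $C\delta^{1/(2k)}\le\rho$. They lie in a common ball $\B(q_i,2\rho)$, so one of $(\beta,x)$ and $(\beta,x')$ has been discarded.

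Let $\mathbb N_\delta$ be the union of the discarded sets over the at most $C\theta^{-3}$ triples $(\mathbb T,\mathbb P_+,\mathbb P_-)$. Its measure is at most $C\theta^{-k-4}\rho^{\eta\eps/4}=C\rho^{\eta\eps/8}$.
\end{proof}

\subsection{Construction of the observer}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:bd} hold and let $m\ge1$. For Lebesgue-almost every $\beta\in(0,1)$ with $D(\beta)<m$, the map $\zeta=\zeta(\beta,\cdot):\X\to\R^m$ and the filter in \eqref{eq:obs} have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $r>0$ there are $c,C>0$ such that each $\delta\in(0,1]$ admits a nonempty compact set $\G\subset\X$ with $\mu(\G)\ge1-C\delta^c$ and
\[
x,x'\in\G,\quad\|\zeta(x)-\zeta(x')\|\le\delta\quad\Longrightarrow\quad\|x-x'\|\le r.
\]
\item There is a Borel map $\zeta^\dagger:\R^m\to\X$ such that $\zeta^\dagger(\zeta(x))=x$ for $\mu$-almost every $x$, and $\|\zeta^\dagger(z_t)-x_t\|\to0$ for $\mu$-almost every $x_0$ and Lebesgue-almost every $z_0$.
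\item There are Borel maps $\zeta_t^\dagger:\R^m\to\X$ such that $\|\zeta_t^\dagger(z_t)-x_t\|\to0$ for $\mu$-almost every $x_0$ and every $z_0$.
\item If Assumption~\ref{as:lip} holds and $\beta L<1$, so that the order condition reads $m>d$, then $r$ can be replaced by $C\delta^c$ in (i). The readouts in (ii) and (iii) can then be chosen to converge exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: choice of $\beta$.} Since $D$ is nondecreasing, countably many intervals $\I$ as above cover $\{\beta:D(\beta)<m\}$ except for at most one point. Fix one of them, and let $k\ge m$. By \eqref{eq:jet}, $\delta$-closeness of $\zeta$ implies $C\delta$-closeness of $J_m$. Apply Proposition~\ref{prop:step} at the orders $m,\dots,k-1$, each time with the accuracy delivered by the preceding step. For $\delta=2^{-j}$ we obtain a set $\mathbb N_{k,j}\subset\I\times\X$ of measure at most $C_k2^{-c_kj}$, outside which
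\begin{equation}\label{eq:alljets}
\|\zeta(\beta,x)-\zeta(\beta,x')\|\le2^{-j}\quad\Longrightarrow\quad\|J_k(\beta,x)-J_k(\beta,x')\|\le C_k2^{-c_kj}.
\end{equation}
Write $\mathbb N_{k,j}(\beta)\subset\X$ for its section at $\beta$. The function $\sum_j2^{c_kj/2}\mu(\mathbb N_{k,j}(\beta))$ is integrable over $\I$. Hence almost every $\beta\in\I$ satisfies
\begin{equation}\label{eq:section}
\mu(\mathbb N_{k,j}(\beta))\le C_{k,\beta}\,2^{-c_kj/2}\qquad\text{for all }k\ge m,\ j\ge0.
\end{equation}
Fix such a $\beta>0$.

\emph{Step 2: from jets to states.} Given $r>0$, the compact sets
\[
\{(x,x'):\|x-x'\|\ge r,\ J_k(\beta,x)=J_k(\beta,x')\}
\]
decrease with $k$. A pair in all of them has $p_x=p_{x'}$ by analyticity, contrary to Assumption~\ref{as:bd}. So one of them is empty, and for this $k$ the distance between the jets is bounded below on $\{\|x-x'\|\ge r\}$. For small $\delta$, choose $j$ with $2^{-j-1}<\delta\le2^{-j}$. Then \eqref{eq:alljets}, \eqref{eq:section} and the inner regularity of $\mu$ give (i). For the remaining $\delta$, take $\G$ to be a point and enlarge $C$.

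In the setting of (iv), the sequences $\xi_\ell=(h_\ell(x)-h_\ell(x'))/\|x-x'\|$ lie in the set
\[
\{\xi:|\xi_\ell|\le CL^\ell\text{ for all }\ell,\ \max_{\ell<\ell_0}|\xi_\ell|\ge1/C\},
\]
which is compact in the product topology. Since $\beta L<1$, the derivatives of $\sum\xi_\ell w^\ell$ at $\beta$ are continuous on this set, and they never all vanish. The same compactness argument gives one $k$ with $\|x-x'\|\le C\|J_k(\beta,x)-J_k(\beta,x')\|$ for all $x,x'$. This proves the first claim of (iv).

\emph{Step 3: the readouts.} Letting $r$ decrease slowly in (i), we find numbers $r_j\to0$ and nonempty compact sets $\G_j$, $j\geq1$, with $\mu(\G_j)\ge1-j^{-3}$, on which $\|\zeta(x)-\zeta(x')\|\le2^{1-j}$ implies $\|x-x'\|\le r_j$. (For small $j$ take $\G_j=\X$ and $r_j=\operatorname{diam}\X$.) In the setting of (iv) we can take $r_j=C2^{-cj}$.

Let $g_j(z)$ be the lexicographically first minimizer of $\|z-\zeta(x)\|$ over $x\in\G_j$. This is a Borel map, and
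\begin{equation}\label{eq:decode}
x\in\G_j,\quad\|z-\zeta(x)\|\le2^{-j}\quad\Longrightarrow\quad\|g_j(z)-x\|\le r_j.
\end{equation}
For $z\in\zeta(\X)$, let $\zeta^\dagger(z)=\lim_jg_j(z)$ if the limit exists, and a fixed point of $\X$ otherwise. By the Borel--Cantelli lemma, almost every $x$ lies in all but finitely many $\G_j$, and then $\zeta^\dagger(\zeta(x))=x$. For $z\notin\zeta(\X)$, we let the distance to $\zeta(\X)$ select the resolution:
\[
\zeta^\dagger(z)=g_{j(z)}(z),\qquad j(z)=\max\Big\{1,\Big\lfloor a\log_2\frac1{\dist(z,\zeta(\X))}\Big\rfloor\Big\},\qquad a=\frac{\eta}{2(m+1)}.
\]
Finally, put $a'=\frac a4\log_2(1/\beta)$ and $\zeta_t^\dagger=g_{1+\lfloor a't\rfloor}$.

\emph{Step 4: convergence.} By the invariance of $\mu$, the set of $x_0$ with $x_t\notin\G_j$ for some $j\ge a't$ has measure $O(t^{-2})$. Thus, for almost every $x_0$ and all large $t$,
\begin{equation}\label{eq:good}
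x_t\in\G_j\quad\text{for all }j\ge a't.
\end{equation}
By \eqref{eq:err}, for every $z_0$ we have $\|z_t-\zeta(x_t)\|\le\beta^{t/2}$ for all large $t$. Together with \eqref{eq:decode}, this proves (iii).

For (ii), note that $\zeta(\X)$ is covered by $C\rho^{\eta-m}$ balls of radius $\rho\le1$, so its $\rho$-neighborhood has volume at most $C\rho^\eta$. For fixed $x_0$, the affine map $z_0\mapsto z_t$ has determinant $\beta^{mt}$. Hence
\[
\mu^\circ\{z_0:\dist(z_t,\zeta(\X))\le\beta^{(m+1)t/\eta}\}\le C\beta^t.
\]
These bounds are summable. So for almost every $z_0$ and all large $t$,
\[
\beta^{(m+1)t/\eta}<\dist(z_t,\zeta(\X))\le\beta^{t/2}.
\]
For large $t$, the left inequality gives $2^{-j(z_t)}\ge\beta^{t/2}$ and the right one gives $j(z_t)\ge a't$. By \eqref{eq:decode} and \eqref{eq:good}, $\|\zeta^\dagger(z_t)-x_t\|\le r_{j(z_t)}\to0$. If $r_j=C2^{-cj}$, both errors decay exponentially.
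\end{proof}

\section{Data-Driven Computation of the Readout}\label{sec:learn}
Fix $m$ and a pole $\beta$ for which the conclusions of Theorem~\ref{thm:main} hold. Following the two-stage scheme of \cite{Tang}, we form approximations $\tilde z^{(i)}$ of $\zeta(x^{(i)})$ and then regress $x^{(i)}$ on $\tilde z^{(i)}$.

\subsection{Kernel ridge regression}
Let $\kappa$ be a Mat\'ern kernel whose native space is the Sobolev space $\mathcal H^s(\R^m)$ with $s>m/2+1$ \cite{Wen}. Denote the native norm of $\R^{d_x}$-valued functions by $\|\cdot\|_\kappa$. The Sobolev embedding gives $\operatorname{Lip}(g)\le c_\kappa\|g\|_\kappa$. Let $\hat g$ minimize
\[
F_n(g)^2=\frac1n\sum_{i=1}^n\|g(\tilde z^{(i)})-x^{(i)}\|^2+\alpha\|g\|_\kappa^2.
\]
Let $\mathsf w_n$ be the quadratic Wasserstein distance between the empirical law of $(\tilde z^{(i)},x^{(i)})$ and the law of $(\zeta(x),x)$ under $\mu$.

\begin{theorem}\label{thm:learn}
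For every $r>0$ there are $c,C>0$ such that $\mathsf w_n^2\le\alpha$ and $0<\alpha\le1$ imply
\[
\|\hat g\circ\zeta-\mathrm{id}\|_{\mathcal L^2_\mu}\le r+C\alpha^c.
\]
In the setting of Theorem~\ref{thm:main}(iv), this also holds with $r=0$.
\end{theorem}

\begin{proof}
Let $F(g)^2=\|g\circ\zeta-\mathrm{id}\|^2_{\mathcal L^2_\mu}+\alpha\|g\|^2_\kappa$. An optimal coupling and the triangle inequality give
\[
|F(g)-F_n(g)|\le(1+c_\kappa\|g\|_\kappa)\mathsf w_n\le\sqrt\alpha+c_\kappa\min\{F(g),F_n(g)\}.
\]
Since $F_n(\hat g)\le F_n(g)$, it follows that $F(\hat g)\le(1+c_\kappa)^2F(g)+(2+c_\kappa)\sqrt\alpha$ for every $g$.

Take $\G$ from Theorem~\ref{thm:main}(i) with accuracy $r'=r/(1+c_\kappa)^2$ and $\delta=\alpha^{1/(4s)}$. For each $x\in\G$, the nearest-point readout of $\G$ is within $r'$ of $x$ on the ball of radius $\delta/2$ around $\zeta(x)$. Set this readout to zero outside the unit neighborhood of $\zeta(\X)$, and convolve it with a standard mollifier of radius $\delta/2$. The result $g$ is bounded uniformly in $\delta$, has $\|g\|_\kappa\le C\delta^{-s}$, and satisfies $\|g(\zeta(x))-x\|\le r'$ on $\G$. Hence
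\[
F(g)\le r'+C\delta^{c/2}+C\alpha^{1/4}.
\]
In the setting of (iv), replace $r'$ by $C\delta^c$.
\end{proof}

Since $\hat g$ is Lipschitz, the transient in \eqref{eq:err} does not affect time averages. If $\mu$ is ergodic, Birkhoff's theorem therefore identifies the left side above with the long-run root-mean-square error of $\hat x_t=\hat g(z_t)$, for almost every $x_0$ and every $z_0$.

\subsection{Three kinds of dataset}
We consider the three kinds of data in \cite{Tang}, with sampling from $\mu$. Let $\ell\ge\log n$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Many orbits.} The points $x^{(i)}$ are independent with law $\mu$, and their last $\ell$ outputs are recorded. Put $\tilde z^{(i)}=\sum_{j<\ell}A_\beta^jb_\beta h_j(x^{(i)})$.
\item \emph{One orbit.} Here $x^{(i)}=f^i(x^{(0)})$, and $\tilde z^{(i)}$ is the state of the filter started at zero.
\item \emph{Snapshots.} The points $x^{(i)}$ are independent with law $\mu$, their predecessors are recorded, and $h$ is known. Let $\check f(x)$ be the predecessor of a sample point nearest to $x$. Put $\tilde z^{(i)}=\sum_{j<\ell}A_\beta^jb_\beta h(\check f^{j+1}(x^{(i)}))$.
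\end{enumerate}

\begin{proposition}\label{prop:data}
In case (a), and in case (c) if $f^{-1}$ and $h$ are Lipschitz, $\mathrm E\,\mathsf w_n^2\le Cn^{-2b}$ for some $b>0$. In case (b), if $\mu$ is ergodic, $\mathsf w_n\to0$ for $\mu$-almost every $x^{(0)}$.
\end{proposition}

\begin{proof}
Consider $n$ independent samples from a law with bounded support in $\R^N$. Matching mass within the cells of a grid of side $\rho$ bounds the expected squared Wasserstein distance by $C\rho^2+C(\rho^{-N}/n)^{1/2}$. For a suitable $\rho$ this is at most $Cn^{-2b_0}$, where $b_0=1/(N+4)$. Take $N=m+d_x$. For (a) and (c), it remains to bound $\tilde z^{(i)}-\zeta(x^{(i)})$ in mean square. Truncation contributes at most $C\beta^{\ell/2}$, which settles (a).

For (c), let $L_1\ge1$ be a Lipschitz constant of $f^{-1}$, and let $e_j=\|\check f^j(x^{(i)})-f^{-j}(x^{(i)})\|$. Then $e_0=0$ and
\[
e_{j+1}\le L_1\big(2e_j+\dist(f^{-j}(x^{(i)}),\{x^{(i')}\}_{i'\ne i})\big).
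\]
By invariance, $f^{-j}(x^{(i)})$ has law $\mu$, and it is independent of the other samples. The Wasserstein bound above thus shows that the last distance has root mean square at most $Cn^{-b_0}$. As $e_j$ is also bounded, $(\mathrm E\,e_j^2)^{1/2}\le C((3L_1)^jn^{-b_0})^\vartheta$ for every $\vartheta\in(0,1]$. Choose $\vartheta$ with $\beta(3L_1)^\vartheta<1$ and sum over $j$ with the weights $\|A_\beta^jb_\beta\|$.

For (b), Birkhoff's theorem and \eqref{eq:err} give weak convergence of the empirical laws. On a compact set this implies Wasserstein convergence.
\end{proof}

In cases (a) and (c) of the proposition, the choice $\alpha=n^{-b}$ therefore gives an error of at most $r+Cn^{-c}$ with probability at least $1-Cn^{-b}$. In the setting of Theorem~\ref{thm:main}(iv), the error is at most $Cn^{-c}$. These are mean-square bounds with an unspecified exponent. They do not imply the uniform $n^{-1/6}$ bound that \cite{Tang} states under regularity assumptions on $\zeta^\dagger$.

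\section{Examples}\label{sec:ex}
\subsection{A uniform distinguishability time does not give injectivity}
Let $\X=[0,1]$, $h(x)=x$ and $f(x)=(1-x)/(1+3x)$. This map is a smooth involution and preserves the probability with density $(1+|f'|)/2$. Since $h\circ f^{-1}$ is injective, the hypotheses of \cite[Theorem 1]{Tang} hold with $m=1$. However,
\[
\zeta_0(\beta,x)=\frac{f(x)+\beta x}{1+\beta},\qquad\zeta_0\big(\tfrac12,\tfrac13\big)=\zeta_0\big(\tfrac12,1\big)=\tfrac13 .
\]
The derivative $f'$ increases from $-4$ to $-1/4$. So for every $\beta\in(1/4,1)$ the map $\zeta_0$ has a fold, and it is not injective on any set of full measure. The proof in \cite{Tang} passes from vanishing derivatives at the given $\beta$ to vanishing derivatives at $0$, and this step fails. Here $D(\beta)=1$ and Assumption~\ref{as:lip} holds with $L=1$, so Theorem~\ref{thm:main}(iv) applies with $m=2$ at almost every pole.

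\subsection{The order cannot be lowered in general}
Let $\X=\{x\in\mathbb C^d:|x_j|=1\text{ for all }j\}$ with its uniform measure. Let $f(x)_j=e^{\mathrm i\omega_j}x_j$ with distinct $\omega_j\in(0,\pi)$, and $h(x)=\sum_j\operatorname{Re}x_j$. A Vandermonde determinant shows that Assumption~\ref{as:lip} holds with $\ell_0=2d$ and $L=1$. Thus order $d+1$ works for almost every $\beta\in(0,1)$.

For any pair $(A,b)$ of order at most $d$ with $A$ stable, the KKL map $\sum_\ell A^\ell bh_\ell$ is smooth, and we regard it as a map into $\R^d$. If its maximal rank is less than $d$, it has fibers of positive dimension on an open set. By the constant rank theorem and Fubini's theorem, it is not injective on any set of full measure.

If its maximal rank is $d$, Sard's theorem gives a regular value in its image. The map is not surjective, so its degree modulo two is zero, and this value has at least two preimages. Two disjoint open sets are then mapped diffeomorphically onto the same set, and almost sure injectivity fails again. So $d+1$ is the least possible order.

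\subsection{Exceptional poles and states are unavoidable}
Fix any $m\ge2$ and let $N=m+2$. Take $\X=[0,1]\times(\mathbb Z/N\mathbb Z)$, realized as $N$ disjoint intervals of the line, and $f(s,i)=(s,i+1)$. For $0\le\ell<N$, let $h(s,-\ell-1)$ be the coefficient of $w^\ell$ in $(w-s)^m$.

One period of the past output is a cyclic shift of $((-s)^m,\dots,-ms,1,0)$. Exactly one nonzero entry is followed by a zero. Its position determines $i$, and the preceding entry determines $s$. So Assumption~\ref{as:bd} holds, and $D(\beta)\le1<m$ by Proposition~\ref{prop:dim}. On the other hand,
\[
p_{(s,0)}(w)=\frac{(w-s)^m}{1-w^N},\qquad p_{(s,1)}(w)=\frac{w(w-s)^m}{1-w^N}.
\]
By \eqref{eq:jet}, for every $\beta$ the states $(\beta,0)$ and $(\beta,1)$ both have $\zeta=0$. Thus no pole gives injectivity on all of $\X$. If $\mu$ is uniform on the orbit of $(\beta_*,0)$, the prescribed pole $\beta_*$ does not even give almost sure injectivity.

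\section{Conclusions}\label{sec:concl}
For a backward distinguishable measure-preserving system, a cascade of more than $D(\beta)$ identical filters is an almost surely convergent observer at almost every pole $\beta$. The stability estimate behind this fact also controls the error of a learned readout.

The theorem does not certify a prescribed pole, and the last example shows that no theorem with these hypotheses can. We have shown the order to be optimal for rotations, but not for chaotic systems with slow poles. In that regime we also do not know whether the exponent in Theorem~\ref{thm:main}(i) can be chosen independently of the accuracy $r$.

\end{document}
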